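\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EBC}{\mathsf{EBC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ev}{E_{\mathrm{val}}}
\newcommand{\Em}{E_{\mathrm{mean}}}
\newcommand{\Ed}{E_{\mathrm{dens}}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\,\mathrm{d}}

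\title{Sharp Fourier Decay and the Limits of Discrete References for
Entropy-Regularized Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of a fixed-reference entropy-regularized barycenter is known to
inherit regularity from the cost. For the quadratic cost, we determine how
much of this regularity is uniform in the inputs. Let $\epsilon$ be the
regularization parameter and $\lambda$ the smallest weight. Over all
compactly supported inputs, the worst-case Fourier decay of the density,
extended to $\R^d$ by its dual formula, is
$\exp(-(\frac32+o(1))(\pi\lambda\sqrt\epsilon|\xi|/2)^{2/3})$.
We deduce how well a reference with $N$ atoms can replace the uniform
reference, for inputs on a convex body $\Omega$ interior to the domain. Fix
the dimension and the weights, put $h=(|\Omega|/N)^{1/d}$, and let
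$\epsilon\to0$ with $\epsilon^2\ll h\ll\sqrt\epsilon$. The least worst-case
error in the optimal value, in the mean of the barycenter, and in the density
recovered from the dual maximizers is $\exp(-\Theta((\epsilon/h^2)^{1/3}))$.
The lower bound holds for every choice of atoms and masses. For the value and
the mean, we find the constant in the exponent exactly in dimensions $1$, $8$
and $24$, and within a factor $2^{2/3}$ in every dimension.
\end{abstract}

\section{Introduction}

A Wasserstein barycenter averages probability measures $\nu_1,\ldots,\nu_p$,
with weights $\lambda_1,\ldots,\lambda_p$, by transporting all of them to one
measure as cheaply as possible \cite{AC}. In the fixed-reference regularized
model, the $i$th plan also pays $\epsilon$ times its entropy relative to
$\nu_i\otimes\eta$. The continuous theory usually takes $\eta$ to be uniform
on a domain. Fixed-support algorithms take it to be a grid measure
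\cite{BCCNP}, and the second problem is regarded as an approximation of the
first \cite{JCG}. We ask how good such an approximation can be. Throughout,
the cost is $|x-y|^2/2$ on $\R^d$, $p\ge2$, and $\lambda=\min_i\lambda_i$.

Li, Genevay, Yurochkin, and Solomon proved value duality for this model
\cite{LGYS}. Malagoda Gamage \cite{MG} showed that the dual has continuous
maximizers, and that the barycenter has a continuous positive density
$\rho=\prod_iA_i^{\lambda_i}$ with respect to $\eta$. That paper leaves open
the comparison of different references and the convergence of discrete dual
problems. For the uniform reference, Chizat \cite[Proposition~2.3 and
Theorem~2.5]{Chizat}, building on \cite{GCBCP}, bounds the $k$th derivatives
of $\log\rho$ by $C_k\epsilon^{-k}$. These bounds describe $\rho$ at the
length scale $\epsilon$. The Gaussian structure of entropic potentials has
also been used to compress a measure in Sinkhorn divergence at fixed
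$\epsilon$ \cite{KL}. We know of no earlier lower bound for the
discretization of the reference.

Each $A_i$ is a mixture of Gaussians of variance $\epsilon$, and a fine grid
of mesh $h$ integrates such a mixture with relative error about
$e^{-2\pi^2\epsilon/h^2}$. One might expect the same of $\rho$. Our first
result shows that the geometric mean is much less smooth. Set
\begin{equation}\label{eq:Phi}
\Phi(K):=\frac32\Bigl(\frac{\pi\lambda K}{2}\Bigr)^{2/3}.
\end{equation}
When $K=\sqrt\epsilon|\xi|$ exceeds an absolute constant, the supremum of
$|\widehat\rho(\xi)|/\widehat\rho(0)$ over compactly supported inputs equals
\[
K^{-2}\exp\Bigl(-\Phi(K)+O\bigl(1+\sqrt{\Phi(K)}\bigr)\Bigr),
\]
with an absolute implied constant (Theorem~\ref{thm:fourier}). Each density
is real analytic, but the derivative bounds that hold for all inputs are of
Gevrey order $3/2$ and no better.

The main result, Theorem~\ref{thm:main}, turns this into a limit on every
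finitely supported reference. Suppose that the inputs range over a convex
body $\Omega$ interior to the domain, and that the dimension and weights are
fixed. To match the optimal value of the uniform reference within
$\epsilon\delta$, where $1\ll\log(1/\delta)\ll1/\epsilon$, the necessary and
sufficient number of atoms has order
\[
|\Omega|\,\biggl(\frac{\log^{3/2}(1/\delta)}{\lambda\sqrt\epsilon}\biggr)^d .
\]
Gaussian decay would have given the power $1/2$ in place of $3/2$, with no
dependence on the weights. In dimensions $1$, $8$ and $24$ we obtain the
exact leading constant. It is attained by references built from $\mathbb Z$,
$E_8$ and the Leech lattice.

The exponent comes from the complex zeros of the $A_i$, which are branch
points of $\rho$. We show that a zero can approach the real axis only where
$\rho$ is small, and a two-atom input realizes the optimal balance between
these two effects. The remaining tools have well-known origins. Contour
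shifts and Poisson summation are the standard way to analyze the trapezoidal
rule \cite{TW}. Sampling on the dual of a dense lattice goes back at least to
\cite{PM}. Our count of atoms is a localized form of the linear programming
bound for designs \cite{DGS,Yudin}, applied with the auxiliary functions of
sphere packing \cite{CE,Viazovska,CKMRV}. See also \cite{CCV} for point
configurations with a spectral gap.

Section~\ref{sec:problem} identifies the functions that occur as barycenter
densities, and Section~\ref{sec:regularity} finds their Fourier decay.
Section~\ref{sec:comparison} reduces the comparison of two references to a
quadrature problem. Section~\ref{sec:discrete} contains the main theorem, and
Section~\ref{sec:conclusions} discusses its scope.

\section{The Fixed-Reference Problem and Its Densities}\label{sec:problem}

The weights are positive and sum to one. We label them so that
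$\lambda=\lambda_1\le1/2$. For compactly supported
$\nu_1,\ldots,\nu_p,\eta\in\P(\R^d)$, let $\EBC_\eta$ be the minimum of
\[
\mathcal F_\eta(\gamma):=\sum_{i=1}^p\lambda_i
\Bigl[\int\tfrac12|x-y|^2\d\gamma_i
+\epsilon\KL(\gamma_i\mid\nu_i\otimes\eta)\Bigr]
\]
over plans $\gamma_i$ with first marginals $\nu_i$ and a common second
marginal. The optimal second marginal is the barycenter $\nu_\eta$. Fourier
transforms are normalized by $\widehat f(\xi)=\int f(y)e^{-\ii\xi\cdot y}\d y$.

\begin{definition}[Density Class]
For $X\subset\R^d$, let $\G_\epsilon(X)$ consist of the functions on $\R^d$
of the form
\[
\rho=\prod_{i=1}^pA_i^{\lambda_i},\qquad
A_i(y)=\int e^{-|x-y|^2/(2\epsilon)}\d m_i(x),
\]
where the $m_i$ are nonzero finite positive measures with compact support
in $X$.
\end{definition}

Such measures and a reference $\eta$ determine the probability measures
\begin{equation}\label{eq:gibbs}
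\gamma_i^{m,\eta}(\mathrm dx,\mathrm dy)
:=\frac{e^{-|x-y|^2/(2\epsilon)}m_i(\mathrm dx)}{A_i(y)}\,
\frac{\rho(y)\eta(\mathrm dy)}{\int\rho\d\eta}.
\end{equation}

\begin{theorem}[Continuous Maximizers; {\cite[Theorems 3.3, 5.3, 6.1]{MG}}]
\label{thm:source}
The optimal plans exist and are unique. They are given by \eqref{eq:gibbs}
with $m_i=e^{\phi_i/\epsilon}\nu_i$ for some $\phi_i\in C(\spt\nu_i)$.
\end{theorem}

The conditional law of $x$ given $y$ determines each $m_i$ up to a constant
factor. Thus $\rho$ is determined on all of $\R^d$ up to a constant factor.
We call it the \emph{density function} of the inputs for the reference
$\eta$. For any continuous potentials $\phi=(\phi_i)$, let $\rho_\phi$
correspond to $m_i=e^{\phi_i/\epsilon}\nu_i$, and set
\[
J_\eta(\phi):=\sum_i\lambda_i\int\phi_i\d\nu_i
-\epsilon\log\int\rho_\phi\d\eta .
\]
The first identity below is a version of \cite[Lemma~4.1]{MG}.

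\begin{lemma}[Gap, Realization, and Mean]\label{lem:basic}
\begin{enumerate}
\item[(a)] For feasible plans with finite objective and
$m_i=e^{\phi_i/\epsilon}\nu_i$,
\begin{equation}\label{eq:gap}
\mathcal F_\eta(\gamma)-J_\eta(\phi)
=\epsilon\sum_i\lambda_i\KL(\gamma_i\mid\gamma_i^{m,\eta}).
\end{equation}
In particular, $\EBC_\eta=\max_\phi J_\eta(\phi)$.
\item[(b)] For every $\eta$, each $\rho\in\G_\epsilon(\R^d)$ is the density
function of some inputs with $\spt\nu_i=\spt m_i$.
\item[(c)] If $\rho$ is the density function of the inputs for $\eta$, then
\begin{equation}\label{eq:mean}
\sum_i\lambda_i\mean(\nu_i)-\mean(\nu_\eta)
=\epsilon\,\frac{\int\nabla\rho\d\eta}{\int\rho\d\eta}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The logarithm of the density of $\gamma_i^{m,\eta}$ with respect to
$\nu_i\otimes\eta$ is
\[
\frac{\phi_i(x)-|x-y|^2/2}{\epsilon}+\log\frac{\rho(y)}{A_i(y)}
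-\log\int\rho\d\eta .
\]
Integrate against $\lambda_i\gamma_i$ and sum. The middle terms cancel,
because the plans have the same second marginal and
$\sum_i\lambda_i\log(\rho/A_i)=0$. This gives \eqref{eq:gap}, and
Theorem~\ref{thm:source} provides a pair with zero gap.

For (b), let $\nu_i$ be the first marginal of $\gamma_i^{m,\eta}$. It has a
continuous positive density with respect to $m_i$, so
$m_i=e^{\phi_i/\epsilon}\nu_i$ with $\phi_i$ continuous. The plans
$\gamma_i^{m,\eta}$ are feasible and have zero gap, so they are optimal.

For (c), differentiation gives
$\epsilon\nabla\log\rho(y)=\sum_i\lambda_i\E_{\gamma_i}[x\mid y]-y$.
Integrate this against $\nu_\eta$.
\end{proof}

\section{Sharp Regularity of the Density}\label{sec:regularity}

In this section, $c$ and $C$ denote positive absolute constants. The dilation
$y\mapsto y/\sqrt\epsilon$ reduces all statements to $\epsilon=1$.

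\subsection{Holomorphic Extension}

Let $\rho\in\G_1(\R)$ and $L=\log\rho$. For $y\in\R$, let $X_i=X_{i,y}$ be a
random variable with law $e^{-(x-y)^2/2}m_i(\mathrm dx)/A_i(y)$. For complex
$w$,
\begin{equation}\label{eq:mgf}
A_i(y+w)=A_i(y)\,e^{-w^2/2}\,\E e^{w(X_i-y)}.
\end{equation}
Consequently $V(y):=1+L''(y)=\sum_i\lambda_i\Var X_i\ge0$. We measure how
small $\rho$ is at $y$, compared with its values nearby, by setting
\[
P(y):=\sup_{z\in\R}\rho(z)e^{-|z-y|},\qquad
s(y):=\Bigl(1+2\log\frac{P(y)}{\rho(y)}\Bigr)^{1/2}\ge1 .
\]
Thus $\rho=Pe^{(1-s^2)/2}$, and $\log P$ is $1$-Lipschitz.

\begin{lemma}[Zero-Free Region]\label{lem:zero}
We have $\int P\le C\int\rho$ and $|L'|\le s+1$, and $s$ is $3$-Lipschitz.
The function $\rho$ extends holomorphically to a neighborhood of
\[
U:=\{y+\ii t:|t|\le\tau(y)\},\qquad
\tau(y):=\frac{\pi\lambda}{2(s(y)+4)} .
\]
For $y+\ii t\in U$,
\begin{equation}\label{eq:complex}
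|\rho(y+\ii t)|\le2\rho(y),\qquad
|\rho''(y+\ii t)|\le Cs(y)^2(1+V(y))\rho(y).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the real estimates. Since $L''\ge-1$,
\[
\rho(z)\le e^{t^2/2}\sqrt{\rho(z+t)\rho(z-t)}\le\rho(z+t)+\rho(z-t)
\qquad(0\le t\le1).
\]
Hence $\rho(z)\le\int_{z-1}^{z+1}\rho$ and
$P(y)\le e\int\rho(z)e^{-|z-y|}\d z$, which gives $\int P\le2e\int\rho$.
Fix $y$ and write $s=s(y)$. For every real $t$,
\begin{equation}\label{eq:increment}
L'(y)t-t^2/2\le L(y+t)-L(y)\le s^2/2+|t|.
\end{equation}
Taking $t=\pm s$ gives $|L'|\le s+1$. Then
$|ss'|=|(\log P)'-L'|\le s+2$ almost everywhere, so $|s'|\le3$.

Next we show that each $X_i$ is concentrated on a short interval. Let $X_i'$
be an independent copy. By \eqref{eq:mgf} and \eqref{eq:increment},
\[
\sum_i\lambda_i\log\E e^{s(X_i-X_i')}
=L(y+s)+L(y-s)-2L(y)+s^2\le2s^2+2s .
\]
All terms on the left are nonnegative by Jensen's inequality. Therefore
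$\E e^{s(X_i-X_i')}\le e^{(2s^2+2s)/\lambda}$ for each $i$. Put $q=e^{-4s}$
and choose quantiles $x_-\le x_+$ such that
\[
\Pr(X_i<x_-)\le q\le\Pr(X_i\le x_-),\qquad
\Pr(X_i>x_+)\le q\le\Pr(X_i\ge x_+).
\]
Then $q^2e^{s(x_+-x_-)}\le e^{(2s^2+2s)/\lambda}$. As $\lambda\le1/2$,
\[
x_+-x_-\le\frac{2s+2}{\lambda}+8\le\frac{2(s+3)}{\lambda}.
\]
Let $x_0$ be the midpoint of $[x_-,x_+]$ and let $|t|\le\tau(y)$. On this
interval, $\cos(t(x-x_0))\ge\sin\frac{\pi}{2(s+4)}\ge\frac1{s+4}$. It follows
that
\begin{equation}\label{eq:char}
|\E e^{\ii tX_i}|\ge\E\cos(t(X_i-x_0))
\ge\frac{1-2q}{s+4}-2q\ge\frac1{10s}.
\end{equation}
By \eqref{eq:mgf}, no $A_i$ vanishes on $U$. Each $\log A_i$ therefore
continues holomorphically to a simply connected neighborhood of $U$, and so
do $L$ and $\rho$. The same formula gives
$|\rho(y+\ii t)|\le e^{t^2/2}\rho(y)\le2\rho(y)$.

Finally, let $\chi_i(w)=\E e^{w(X_i-\E X_i)}$, so that
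\[
L(y+w)=L(y)+L'(y)w-w^2/2+\sum_i\lambda_i\log\chi_i(w).
\]
At $w=\ii t$ we have $|\chi_i'|^2\le\Var X_i$ and $|\chi_i''|\le\Var X_i$.
With \eqref{eq:char}, this yields
\[
|L'(y+\ii t)|\le s+2+10s\sqrt V,\qquad |L''(y+\ii t)|\le1+110s^2V .
\]
The identity $\rho''=\rho(L''+L'^2)$ gives the second bound in
\eqref{eq:complex}.
\end{proof}

\subsection{A Two-Atom Example}

Write $G(y)=e^{-|y|^2/2}$. Let $\beta\ge1$, put $a=\beta/\lambda\ge2\beta$,
and let $\theta$ be a unit vector. Taking $m_1$ proportional to
$\delta_{a\theta}+\delta_{-a\theta}$ and $m_i=\delta_0$ for $i\ge2$ shows that
\[
f_\theta(y):=e^{-\beta^2/2}G(y)\bigl(2\cosh(a\,\theta\cdot y)\bigr)^\lambda
\]
belongs to $\G_1(\R^d)$. Set $r(t):=2\cosh(\beta t)-(2\cosh at)^\lambda$.
The inequalities
$\max(u,v)^\lambda\le(u+v)^\lambda\le u^\lambda+v^\lambda$ give
$0\le r(t)\le e^{-\beta|t|}$. Thus $f_\theta$ is a sum of two Gaussians minus
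the small correction
\begin{equation}\label{eq:F}
F_\theta(y):=G(y-\beta\theta)+G(y+\beta\theta)-f_\theta(y)
=e^{-\beta^2/2}G(y)\,r(\theta\cdot y),
\end{equation}
which satisfies $0\le F_\theta\le G$. The correction carries the high
frequencies of $f_\theta$.

\begin{lemma}[Spectrum of the Correction]\label{lem:H}
Let $H(z):=\int_\R e^{-t^2/2}r(t)e^{-\ii zt}\d t$. For real $\zeta,v$ with
$|v|\le\beta/6$,
\[
\operatorname{Re}H(\zeta+\ii v)\ge
\frac{c\beta}{\beta^2+\zeta^2}\,e^{-\pi|\zeta|/(2a)} .
\]
\end{lemma}

\begin{proof}
We first compute $\widehat r$. Direct differentiation gives
\begin{equation}\label{eq:ode}
\beta^2r-r''=4\beta(a-\beta)(2\cosh at)^{\lambda-2}.
\end{equation}
Put $x=1-\lambda/2$. The substitution $u=e^{2at}$, the beta integral, and the
product formula for $\Gamma$ give
\begin{align*}
\int(2\cosh at)^{-2x}e^{-\ii zt}\d t
&=\frac{\Gamma(x+\frac{\ii z}{2a})\Gamma(x-\frac{\ii z}{2a})}{2a\Gamma(2x)}\\
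&=\frac{\Gamma(x)^2}{2a\Gamma(2x)}
\prod_{n\ge0}\Bigl(1+\frac{z^2}{4a^2(x+n)^2}\Bigr)^{-1}.
\end{align*}
Hence, for $|\operatorname{Im}z|<\beta$,
\[
\widehat r(z)=\widehat r(0)\prod_{n\ge0}(1+z^2/z_n^2)^{-1},\qquad
z_0=\beta,\quad z_n=2an-\beta\quad(n\ge1).
\]
Integrating \eqref{eq:ode} and using $\int(2\cosh at)^{-2}\d t=1/(2a)$ shows
that $\widehat r(0)\ge1/\beta$. Also $z_n\ge(2n-1)a$ for $n\ge1$. The product
formula for $\cosh$ now gives, for real $\zeta$,
\begin{equation}\label{eq:rhat}
\widehat r(\zeta)\ge\frac{\beta}{(\beta^2+\zeta^2)\cosh(\pi\zeta/(2a))}
\ge\frac{\beta}{\beta^2+\zeta^2}e^{-\pi|\zeta|/(2a)}.
\end{equation}

We next leave the real axis. If $|\operatorname{Im}z|\le\beta/2$, then
$\operatorname{Re}(z_n^2+z^2)\ge(z_n^2+|z|^2)/2$ for every $n$. Therefore
\[
|(\log\widehat r)'(z)|\le\sum_{n\ge0}\frac{4|z|}{z_n^2+|z|^2}
\le\frac2\beta+\sum_{n\ge1}\frac{4|z|}{a^2n^2+|z|^2}
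\le\frac2\beta+\frac{2\pi}{a}\le\frac6\beta .
\]
For $|v|\le\beta/6$ it follows that
$\operatorname{Re}\widehat r(\zeta+\ii v)\ge e^{-1}\cos(1)\,\widehat r(\zeta)$.
Finally, $H(z)=\E\,\widehat r(z+Z)$ for a standard normal variable $Z$. Take
real parts, keep only the event $|Z|\le1$, and apply \eqref{eq:rhat}.
\end{proof}

\subsection{Fourier Decay and Derivatives}

\begin{theorem}[Sharp Fourier Decay]\label{thm:fourier}
There is an absolute constant $C$ with the following property. For all
$d\ge1$, $p\ge2$, all weights, all $\epsilon>0$, and all $\xi\in\R^d$ with
$K:=\sqrt\epsilon|\xi|\ge C$,
\[
\frac{1}{CK^2}\,e^{-\Phi(K)}\le
\sup_{\rho\in\G_\epsilon(\R^d)}\frac{|\widehat\rho(\xi)|}{\widehat\rho(0)}
\le\frac{C}{K^2}\,e^{-\Phi(K)+5\sqrt{\Phi(K)}},
\]
where $\Phi$ is defined in \eqref{eq:Phi}.
\end{theorem}

\begin{proof}
Take $\epsilon=1$ and $\xi=K\theta$. Put $\beta_K=(\pi\lambda K/2)^{1/3}$, so
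that $\Phi(K)=\frac32\beta_K^2$.

We start with the upper bound. The restriction of $\rho$ to a line parallel
to $\theta$ belongs to $\G_1(\R)$. By Fubini's theorem, it is enough to treat
$d=1$. In the identity $-K^2\widehat\rho(K)=\int\rho''(z)e^{-\ii Kz}\d z$,
move the contour to the Lipschitz curve $z=y-\ii\tau(y)$, where $|\tau'|\le1$.
The vertical sides vanish at infinity by \eqref{eq:complex}, since $\rho$ has
Gaussian decay, $V$ is bounded, and $s$ grows at most linearly. We obtain
\[
K^2|\widehat\rho(K)|\le C\int P\,(1+V)\,s^2
\exp\Bigl(-\frac{s^2}2-\frac{\beta_K^3}{s+4}\Bigr)\d y .
\]
The arithmetic--geometric mean inequality gives
$\beta_K^3/(s+4)\ge2\beta_K^2-\beta_K(s+4)$. Hence
\[
\frac{s^2}2+\frac{\beta_K^3}{s+4}
\ge\Phi(K)-4\beta_K+\frac{(s-\beta_K)^2}2
\ge\Phi(K)-5\beta_K+s-\frac12 .
\]
It remains to bound $\int P(1+V)s^2e^{-s}$. On an interval $I$ of length one,
Lemma~\ref{lem:zero} gives $\int_I(1+V)=\int_I(2+L'')\le4+2\max_Is$. On $I$,
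the function $s$ varies by at most $3$, and $P$ by at most a factor $e$. Thus
$\int_IP(1+V)s^2e^{-s}\le C\int_IP$. Sum over the intervals and use
$\int P\le C\int\rho$.

For the lower bound, take $f_\theta$ with $\beta=\max(1,\beta_K)\le K$. Then
\[
\frac{\beta^2}2+\frac{\pi K}{2a}=\frac{\beta^2}2+\frac{\beta_K^3}{\beta}
\le\Phi(K)+\frac12 .
\]
By \eqref{eq:F}, $\widehat f_\theta(0)\le2(2\pi)^{d/2}$ and
\[
(2\pi)^{-d/2}\widehat f_\theta(K\theta)
=2e^{-K^2/2}\cos(\beta K)-(2\pi)^{-1/2}e^{-\beta^2/2}H(K).
\]
By Lemma~\ref{lem:H}, the ratio in the theorem is at least
$cK^{-2}e^{-\Phi(K)}-e^{-K^2/2}$. Since $\Phi(K)\le\frac32K^{2/3}$, the second
term is at most half of the first when $K\ge C$.
\end{proof}

\begin{corollary}[Gevrey Order $3/2$]\label{cor:gevrey}
Fix $\epsilon$, the weights, and a unit vector $\theta$. As $k\to\infty$,
\[
\sup_{\rho\in\G_\epsilon(\R^d)}
\biggl(\frac{\|\partial_\theta^k\rho\|_{L^1}}{\|\rho\|_{L^1}}\biggr)^{1/k}
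=(1+o(1))\,\frac{2}{\pi\lambda\sqrt\epsilon}\Bigl(\frac ke\Bigr)^{3/2}.
\]
\end{corollary}

\begin{proof}
Let $\epsilon=1$. The lower bound follows from Theorem~\ref{thm:fourier} and
$\|\partial_\theta^k\rho\|_{L^1}\ge K^k|\widehat\rho(K\theta)|$, with
$K=2k^{3/2}/(\pi\lambda)$ and $\Phi(K)=3k/2$.

For the upper bound we may again take $d=1$. By Lemma~\ref{lem:zero}, the
disc with center $y$ and radius $\pi\lambda/(2(s(y)+7))$ lies in $U$. On its
real diameter $|L'|\le s(y)+4$, so $|\rho|\le C\rho(y)$ on the disc. Cauchy's
estimate gives
\[
|\rho^{(k)}|\le C\,k!\,\Bigl(\frac2{\pi\lambda}\Bigr)^k(s+7)^ke^{-s^2/2}P .
\]
The inequality $x\le e^{x-1}$, applied to $x=(s+7)/\sqrt k$, shows that
$(s+7)^ke^{-s^2/2}\le(k/e)^{k/2}e^{7\sqrt k}$. Integrate in $y$ and use
Stirling's formula.
\end{proof}

\section{Comparison of References}\label{sec:comparison}

From now on, $d$, $p$ and the weights are fixed. Let $\Omega\subset\R^d$ be
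compact and convex with nonempty interior. Let $Y$ be a compact set whose
interior contains $\Omega$, and let $\eta_0$ be the uniform probability
measure on $Y$. Constants may depend on these data.

A dual maximizer for a discrete reference still defines a function on all of
$Y$. If $\rho$ is the density function of the inputs for $\eta\in\P(Y)$, we
call
\[
\widetilde\nu_\eta:=\frac{\rho\,\eta_0}{\int\rho\d\eta_0}
\]
the \emph{reconstructed barycenter}.

\begin{definition}[Errors of a Reference]
With suprema taken over $\nu_1,\ldots,\nu_p\in\P(\Omega)$, set
\begin{align*}
\Ev(\eta)&:=\epsilon^{-1}\sup|\EBC_\eta-\EBC_{\eta_0}|,\\
\Em(\eta)&:=\epsilon^{-1/2}\sup|\mean(\nu_\eta)-\mean(\nu_{\eta_0})|,\\
\Ed(\eta)&:=\sup\KL(\nu_{\eta_0}\mid\widetilde\nu_\eta)^{1/2}.
\end{align*}
\end{definition}

We compare these errors with the quadrature quantities
\[
\Delta(\rho):=\log\frac{\int\rho\d\eta}{\int\rho\d\eta_0},\qquad
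D(\eta):=\sqrt\epsilon\sup_{\rho\in\G_\epsilon(\Omega)}
\frac{|\int\nabla\rho\d\eta|}{\int\rho\d\eta}.
\]
All five quantities are unchanged by the dilation that makes $\epsilon=1$.

\begin{lemma}[Reduction to Quadrature]\label{lem:compare}
For every $\eta\in\P(Y)$,
\[
\Ev(\eta)=\sup_{\rho\in\G_\epsilon(\Omega)}|\Delta(\rho)|,\qquad
|\Em(\eta)-D(\eta)|\le D(\eta_0),\qquad
\Ed(\eta)^2\le2\Ev(\eta).
\]
\end{lemma}

\begin{proof}
We have $J_{\eta_0}(\phi)-J_\eta(\phi)=\epsilon\Delta(\rho_\phi)$. If $\phi$
maximizes $J_\eta$ and $\phi^0$ maximizes $J_{\eta_0}$, it follows that
\[
\epsilon\Delta(\rho_\phi)\le\EBC_{\eta_0}-\EBC_\eta
\le\epsilon\Delta(\rho_{\phi^0}).
\]
By Lemma~\ref{lem:basic}(b), each $\rho\in\G_\epsilon(\Omega)$ occurs as
$\rho_\phi$ for some inputs, and as $\rho_{\phi^0}$ for some others. This
proves the first assertion. The second follows from the same realization
statement and from \eqref{eq:mean} for the two references.

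For the third, note that $\widetilde\nu_\eta$ is the second marginal of
$\gamma_i^{m,\eta_0}$ when $m_i=e^{\phi_i/\epsilon}\nu_i$. Passing to a
marginal does not increase relative entropy, so \eqref{eq:gap} gives
\[
\epsilon\KL(\nu_{\eta_0}\mid\widetilde\nu_\eta)
\le\EBC_{\eta_0}-J_{\eta_0}(\phi)
=\EBC_{\eta_0}-\EBC_\eta-\epsilon\Delta(\rho_\phi)\le2\epsilon\Ev(\eta).
\qedhere
\]
\end{proof}

\begin{lemma}[Tails]\label{lem:tails}
Fix $t>0$ and let $\Omega_t=\{y:\dist(y,\Omega)\le t\}$. There is $c>0$ such
that, for small $\epsilon$ and all $\rho\in\G_\epsilon(\Omega)$ with
$\int_{\R^d}\rho=1$,
\[
\rho(y)+|\nabla\rho(y)|\le e^{-c/\epsilon}e^{-\dist(y,\Omega)^2}
\qquad(y\notin\Omega_t).
\]
In particular, $|Y|\int\rho\d\eta_0=1+O(e^{-c/\epsilon})$ and
$D(\eta_0)=O(e^{-c/\epsilon})$ for some $c>0$.
\end{lemma}

\begin{proof}
We have $\nabla^2\log\rho\succeq-I/\epsilon$. At a maximum point $y_0$ this
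gives $\rho(y)\ge\rho(y_0)e^{-|y-y_0|^2/(2\epsilon)}$, and so
$\rho\le(2\pi\epsilon)^{-d/2}$. If $y'$ is the projection of $y$ onto
$\Omega$, then $|x-y|^2\ge|x-y'|^2+|y-y'|^2$ for $x\in\Omega$. Hence
\[
\rho(y)\le(2\pi\epsilon)^{-d/2}e^{-\dist(y,\Omega)^2/(2\epsilon)} .
\]
Also
$|\nabla\rho(y)|\le\epsilon^{-1}(\dist(y,\Omega)+\operatorname{diam}\Omega)\rho(y)$.
These bounds give the first claim. For the others, take $\Omega_t\subset Y$
and use $\int_{\R^d}\nabla\rho=0$.
\end{proof}

\section{Lower and Upper Bounds for Discrete References}\label{sec:discrete}

Two geometric constants enter the result. Let $\ell_d$ be the largest minimal
distance of a lattice of covolume one in $\R^d$. Call $R>0$
\emph{admissible} if there is an even continuous function $g\ge0$, with $g$
and $\widehat g$ integrable, such that
\[
g(0)=\widehat g(0)=1,\qquad
\widehat g(\xi)\le0\quad\text{for }|\xi|\ge2\pi R .
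\]
Let $R_d$ be the infimum of the admissible radii. The inequality
$\ell_d\le R_d$ is the Cohn--Elkies bound for lattices \cite{CE}.

If $B$ is the centered ball of volume one, the function
$g(y)=|\int_Be^{2\pi\ii x\cdot y}\d x|^2$ shows that the diameter of $B$ is
admissible. The Minkowski--Hlawka theorem \cite[Chapter~1]{CS} implies that
$\ell_d$ is at least the radius of $B$. The functions constructed in
\cite{Viazovska,CKMRV} show, after a Fourier transform, that $\sqrt2$ is
admissible for $d=8$ and that $2$ is admissible for $d=24$. These are the
minimal distances of $E_8$ and the Leech lattice. Thus
\begin{equation}\label{eq:constants}
R_d\le2\ell_d\ \text{ for all }d,\qquad
R_1=\ell_1=1,\quad R_8=\ell_8=\sqrt2,\quad R_{24}=\ell_{24}=2 .
\end{equation}

The lower bound rests on two local lemmas, both stated at $\epsilon=1$. The
first concerns a reference that gives nearly the same integral to nearby
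translates of a Gaussian, and does so for the two-atom example too. It shows
that such a reference resembles Lebesgue measure up to a high frequency.

\begin{lemma}[Local Spectral Gap]\label{lem:spectral}
Fix $\sigma\in(0,1)$, and let $K$ be large in terms of $d,\lambda,\sigma$.
Put $\beta=(\pi\lambda K/2)^{1/3}$, $\Phi=\Phi(K)$ and $T=20\beta$. Let
$\eta$ be a nonzero finite positive measure. Suppose that, for $\rho=G$ and
for every $\rho=f_\theta$, the function
\[
b\longmapsto\log\int\rho(y-b)\d\eta(y)
\]
has oscillation at most $\delta:=e^{-(1+\sigma)\Phi}$ on $\{|b|\le2T\}$. Then
the probability measure $\mu=G\eta/\int G\d\eta$ satisfies
\begin{equation}\label{eq:flat}
|\widehat\mu(\xi)-e^{-|\xi|^2/2}|\le K^{-d}\qquad(|\xi|\le K).
\end{equation}
\end{lemma}

\begin{proof}
Fix a unit vector $\theta$ and $k\in[0,K]$. We first write a modulated
Gaussian as a superposition of translates of $F_\theta$. Define
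$u_k:\R\to\mathbb C$ by
\[
\widehat u_k(\zeta)
=\sqrt{2\pi}\,e^{\beta^2/2}\,\frac{e^{-(\zeta-k)^2/2}}{H(\zeta)} .
\]
By Lemma~\ref{lem:H}, the inversion integral can be moved to
$\operatorname{Im}\zeta=\pm v$ for $0\le v\le\beta/6$. Using
$|\operatorname{Re}\zeta|\le K+|\operatorname{Re}\zeta-k|$ and
$\beta^2/2+\pi K/(2a)=\Phi$, we find
\[
|u_k(x)|\le CK^2e^{\Phi+v^2/2-v|x|}.
\]
The choices $v=1$ and $v=\beta/6$ give, respectively,
\begin{equation}\label{eq:u}
\int_\R|u_k|\le CK^2e^{\Phi},\qquad
\int_{|x|>T}|u_k|\le CK^2e^{-\Phi}.
\end{equation}
Taking Fourier transforms in the direction $\theta$ and using \eqref{eq:F},
we obtain the exact identity
\begin{equation}\label{eq:synthesis}
G(y)e^{\ii k\theta\cdot y}=\int_\R u_k(x)F_\theta(y-x\theta)\d x .
\end{equation}

Next, let $Q(y)$ be the contribution of $|x|>T$ to this integral. We claim
that
\begin{equation}\label{eq:Q}
|Q(y)|\le CK^2e^{-\Phi}W(y),\qquad
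W(y):=\int_{-2T}^{2T}G(y-x\theta)\d x .
\end{equation}
Write $y=t\theta+z$ with $z\perp\theta$. If $|t|\le2T$, then $W(y)\ge cG(z)$,
and the claim follows from $F_\theta\le G$ and the second bound in
\eqref{eq:u}. If $|t|>2T$, subtract the contribution of $|x|\le T$ from the
left side of \eqref{eq:synthesis}. This gives
\[
|Q(y)|\le CK^2e^{\Phi}G(z)e^{-(|t|-T)^2/2},
\quad\text{whereas}\quad
W(y)\ge G(z)e^{-(|t|-2T+1)^2/2}.
\]
The ratio is at most $CK^2e^{\Phi-(T-1)^2/2}$, which proves \eqref{eq:Q}.

Finally, normalize $\int G\d\eta=1$. The hypothesis gives
$\int W\d\eta\le CT$ and, by \eqref{eq:F}, $\int f_\theta\d\eta\le C$.
Applying it to the three terms in \eqref{eq:F}, we get
\[
\int F_\theta(y-x\theta)\d\eta(y)=c_\theta+O(\delta)\quad(|x|\le T),
\qquad c_\theta:=\int F_\theta\d\eta\in[0,1].
\]
Integrate \eqref{eq:synthesis} against $\eta$. By \eqref{eq:u} and
\eqref{eq:Q},
\[
\widehat\mu(-k\theta)=c_\theta\,\widehat u_k(0)+O(K^3e^{-\sigma\Phi}).
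\]
Now $\widehat u_k(0)=e^{-k^2/2}\widehat u_0(0)$, and the case $k=0$ shows
that $c_\theta\widehat u_0(0)=1+O(K^3e^{-\sigma\Phi})$. Since $\Phi$ is a
fixed multiple of $K^{2/3}$, the total error is below $K^{-d}$ for large $K$.
\end{proof}

\begin{lemma}[Local Count of Atoms]\label{lem:count}
Let $R$ be admissible. If a finitely supported probability measure
$\mu=\sum_j\mu_j\delta_{y_j}$ satisfies \eqref{eq:flat}, then
\[
\sum_jG(y_j)^2\ge(1-o(1))\,\pi^{d/2}\Bigl(\frac K{2\pi R}\Bigr)^d
\]
as $K\to\infty$, uniformly in $\mu$.
\end{lemma}

\begin{proof}
Let $g$ correspond to $R$, and put $\alpha=K/(2\pi R)$. We have $g\ge0$,
$\widehat g\le1$, and $\widehat g(\xi/\alpha)\le0$ for $|\xi|\ge K$. Therefore
\begin{align*}
\sum_j\mu_j^2
&\le\iint g(\alpha(y-y'))\d\mu(y)\d\mu(y')
=(2\pi\alpha)^{-d}\int\widehat g(\xi/\alpha)|\widehat\mu(\xi)|^2\d\xi\\
&\le(2\pi\alpha)^{-d}\int_{|\xi|\le K}|\widehat\mu|^2
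=(1+o(1))\,\pi^{d/2}(2\pi\alpha)^{-d}.
\end{align*}
Also $\sum_j\mu_jG(y_j)=(2\pi)^{-d/2}\int G\widehat\mu=2^{-d/2}+o(1)$. The
Cauchy--Schwarz inequality gives the result.
\end{proof}

Set $\kappa(R):=\frac32(\pi^2\lambda R)^{2/3}$, so that
$\Phi(2\pi R\sqrt M)=\kappa(R)M^{1/3}$ for $M>0$.

\begin{theorem}[Best Accuracy of a Discrete Reference]\label{thm:main}
Fix $d\ge1$, $p\ge2$, the weights, and the sets $\Omega$ and $Y$ of
Section~\ref{sec:comparison}. Let $\epsilon\to0$ and $N\to\infty$ in such a
way that $h:=(|\Omega|/N)^{1/d}$ satisfies $h/\sqrt\epsilon\to0$ and
$h/\epsilon^2\to\infty$. Put $M=\epsilon/h^2$.
\begin{enumerate}
\item[(i)] Uniformly over all $\eta\in\P(Y)$ supported on at most $N$ points,
\[
\min\{\Ev(\eta),\Em(\eta),\Ed(\eta)\}
\ge\exp\bigl(-(\kappa(R_d)+o(1))M^{1/3}\bigr).
\]
This remains true when the errors are computed only over inputs for which
$\nu_1$ is supported on at most two points and the others are Dirac masses.
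\item[(ii)] There are references $\eta\in\P(Y)$ supported on at most $N$
points with
\[
\max\{\Ev(\eta),\Em(\eta),\Ed(\eta)^2\}
\le\exp\bigl(-(\kappa(\ell_d)-o(1))M^{1/3}\bigr).
\]
\end{enumerate}
Here $\kappa(R_d)\le2^{2/3}\kappa(\ell_d)$ for every $d$, and
$\kappa(R_d)=\kappa(\ell_d)$ for $d\in\{1,8,24\}$.
\end{theorem}

\begin{proof}
The last assertion is \eqref{eq:constants}. The assumptions on $h$ say that
$M\to\infty$ and $\epsilon M^{1/3}\to0$. Thus any term $O(e^{-c/\epsilon})$
is eventually smaller than $e^{-CM^{1/3}}$, for every fixed $C$.

\medskip\noindent\emph{Proof of (i).}
Fix an admissible $R$ and $\sigma\in(0,1/2)$. Put
$K=2\pi R(1+\sigma)\sqrt M$, and let $\beta,\Phi,T$ be as in
Lemma~\ref{lem:spectral}, with $a=\beta/\lambda$. Suppose that, along a
subsequence, some $\eta$ supported on at most $N$ points makes one of the
three errors at most
\[
\omega:=e^{-(1+2\sigma)\Phi}.
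\]
We derive a contradiction. Letting $\sigma\to0$ and $R\to R_d$ then proves
the bound.

Dilate by $\epsilon^{-1/2}$, keeping the names of the measures. Let $\Omega'$
be the set of points $b_0$ with $B(b_0,200a)\subset\epsilon^{-1/2}\Omega$.
Since $a=O(M^{1/6})=o(\epsilon^{-1/2})$,
\[
|\Omega'|=(1-o(1))\,\epsilon^{-d/2}|\Omega| .
\]
We claim that the hypothesis of Lemma~\ref{lem:spectral} holds with the
origin moved to any $b_0\in\Omega'$. The test functions are $G(\cdot-b)$ and
$f_\theta(\cdot-b)$ with $|b-b_0|\le2T$, and all of them lie in
$\G_1(\epsilon^{-1/2}\Omega)$. By Lemma~\ref{lem:tails}, the logarithms of
their $\eta_0$-integrals vary by $O(\omega)$ as $b$ varies.

If $\Ev(\eta)\le\omega$, then $|\Delta|\le\omega$ on all test functions by
Lemma~\ref{lem:compare}, so the oscillations are $O(\omega)$. If
$\Em(\eta)\le\omega$, then $D(\eta)=O(\omega)$. This bounds the gradient of
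$b\mapsto\log\int\rho(y-b)\d\eta$, so the oscillations are $O(T\omega)$. In
both cases the claim follows.

Now suppose that $\Ed(\eta)\le\omega$. Here we also vary the masses of the
two atoms. For $|b-b_0|\le3T$, $\beta'\in[\beta,100\beta]$, a unit vector
$\theta$ and $w\in\R$, put $t=\theta\cdot(y-b)$ and
\[
\rho_w(y):=e^{-\beta'^2/2}G(y-b)
\Bigl(2\cosh\frac{\beta'(t+w)}{\lambda}\Bigr)^\lambda,
\qquad G_\pm(y):=G(y-b\mp\beta'\theta).
\]
Up to constant factors, the $\rho_w$ are exactly the density functions with
$\spt m_1=\{b\pm\beta'\theta/\lambda\}$ and $\spt m_i=\{b\}$ for $i\ge2$.
These supports lie in $B(b_0,200a)$. As in the construction of $f_\theta$,
\begin{equation}\label{eq:sandwich}
\max\{e^{\beta'w}G_+,e^{-\beta'w}G_-\}\le\rho_w
\le e^{\beta'w}G_++e^{-\beta'w}G_- .
\end{equation}
Choose inputs whose density function for $\eta$ is $\rho_w$. We have
$\partial_w\rho_w=t\rho_w+\theta\cdot\nabla\rho_w$. Together with
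\eqref{eq:mean} and $D(\eta_0)=O(\omega)$, this gives
\begin{align*}
\partial_w\log\int\rho_w\d\eta
&=\theta\cdot\Bigl(\sum_i\lambda_i\mean(\nu_i)-b\Bigr)
=\int t\d\nu_{\eta_0}+O(\omega),\\
\partial_w\log\int\rho_w\d\eta_0&=\int t\d\widetilde\nu_\eta+O(\omega).
\end{align*}
Both $\nu_{\eta_0}$ and $\widetilde\nu_\eta$ are proportional to measures of
the form $\rho_{w'}\eta_0$. By \eqref{eq:sandwich} and Lemma~\ref{lem:tails},
$t$ has second moment $O(\beta^2)$ under each of them. For probability
densities $q_1,q_2$, the Cauchy--Schwarz inequality and
$\int(\sqrt{q_1}-\sqrt{q_2})^2\le\KL(q_1\mid q_2)$ give
\[
\Bigl|\int t(q_1-q_2)\Bigr|^2\le2\KL(q_1\mid q_2)\int t^2(q_1+q_2).
\]
Hence $|\partial_w\Delta(\rho_w)|\le C\beta\omega$, and so
$\Delta(\rho_{\pm2\beta})=\Delta(\rho_0)+O(\beta^2\omega)$.

Since $e^{-4\beta\beta'}\le\omega$, the bounds \eqref{eq:sandwich} give
$G_\pm\le e^{-2\beta\beta'}\rho_{\pm2\beta}\le G_\pm+\omega G_\mp$. The
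$\eta_0$-integrals of $G_+$ and $G_-$ are comparable, and thus
\[
(1-C\omega)e^{\Delta(G_\pm)}\le e^{\Delta(\rho_{\pm2\beta})}
\le e^{\Delta(G_\pm)}+C\omega e^{\Delta(G_\mp)} .
\]
The left inequality gives $\Delta(G_\pm)\le\Delta(\rho_0)+C\beta^2\omega$.
Inserting this into the right inequality gives the matching lower bound, so
\begin{equation}\label{eq:link}
\Delta(G_\pm)=\Delta(\rho_0)+O(\beta^2\omega).
\end{equation}
Fix $b_1$ with $|b_1-b_0|=3T$. Every $b'$ with $|b'-b_0|\le2T+\beta$ is at
distance between $19\beta$ and $101\beta$ from $b_1$. We can therefore apply
\eqref{eq:link} with $G_\pm$ centered at $b'$ and $b_1$. This shows that
$\Delta(G(\cdot-b'))$ is within $O(\beta^2\omega)$ of
$\Delta(G(\cdot-b_1))$. By \eqref{eq:link} with $\beta'=\beta$, so is
$\Delta(f_\theta(\cdot-b))$ for $|b-b_0|\le2T$. The oscillations are thus
$O(\beta^2\omega)$, and the claim holds in the third case as well.

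Let $y_j$ be the atoms of the dilated reference. Lemmas~\ref{lem:spectral}
and~\ref{lem:count} now give, uniformly in $b_0\in\Omega'$,
\[
\sum_jG(y_j-b_0)^2\ge(1-o(1))\,\pi^{d/2}(1+\sigma)^dM^{d/2}.
\]
Integrate over $b_0\in\Omega'$ and use $\int G^2=\pi^{d/2}$. We obtain
\[
N\ge(1-o(1))(1+\sigma)^dM^{d/2}\epsilon^{-d/2}|\Omega|
=(1-o(1))(1+\sigma)^dN,
\]
which is impossible. The error bounds were used only for inputs obtained from
Lemma~\ref{lem:basic}(b) with $m_1$ supported on at most two points and each
other $m_i$ on one point. This proves the second sentence of (i).

\medskip\noindent\emph{Proof of (ii).}
Let $\Lambda$ be a lattice of covolume one whose dual $\Lambda^*$ has minimal
distance $\ell_d$. Fix $\sigma>0$ and put $h'=(1+\sigma)h$. Choose $t>0$ with
$\Omega_{3t}\subset Y$ and $|\Omega_{2t}|<(1+\sigma)^d|\Omega|$. For small
$h$, the set $h'\Lambda\cap\Omega_t$ has at most
$|\Omega_{2t}|/h'^d\le N-1$ points. Give each of them the mass $h'^d/|Y|$,
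and place the remaining mass at one point of $Y\setminus\Omega_t$. This
defines $\eta$.

Let $\rho\in\G_\epsilon(\Omega)$ have integral one. By Lemma~\ref{lem:tails},
\[
|Y|\int\rho\d\eta=h'^d\sum_{y\in h'\Lambda}\rho(y)+O(e^{-c/\epsilon}),
\]
and the same holds for $\nabla\rho$. Both functions decay rapidly, and so do
their Fourier transforms by Theorem~\ref{thm:fourier}. Poisson summation
therefore applies. With $K_k=2\pi|k|\sqrt M/(1+\sigma)$, it gives
\begin{multline*}
\Bigl||Y|\int\rho\d\eta-1\Bigr|
+\sqrt\epsilon\,|Y|\Bigl|\int\nabla\rho\d\eta\Bigr|\\
\le C\sum_{k\in\Lambda^*\setminus\{0\}}e^{-\Phi(K_k)+5\sqrt{\Phi(K_k)}}
+O(e^{-c/\epsilon}).
\end{multline*}
Since $\Phi(K_k)$ is proportional to $|k|^{2/3}M^{1/3}$, the shortest vectors
dominate the sum. The right side is at most
$\exp(-(\kappa(\ell_d/(1+\sigma))-o(1))M^{1/3})$. Apply
Lemmas~\ref{lem:compare} and~\ref{lem:tails}, and let $\sigma$ tend to zero
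sufficiently slowly.
\end{proof}

\begin{corollary}[Number of Atoms]\label{cor:atoms}
With the same fixed data, let $N(\epsilon,\delta)$ be the least support size
of a reference with $\Ev\le\delta$. If $\epsilon,\delta\to0$ and
$\epsilon\log(1/\delta)\to0$, then
\[
(R_d^{-d}-o(1))N_*\le N(\epsilon,\delta)\le(\ell_d^{-d}+o(1))N_*,
\qquad
N_*:=|\Omega|\biggl(\frac{(\frac23\log\frac1\delta)^{3/2}}
{\pi^2\lambda\sqrt\epsilon}\biggr)^d .
\]
The same holds with $\Em$ in place of $\Ev$.
\end{corollary}

\begin{proof}
For fixed $R>0$ and $N=\lfloor R^{-d}N_*\rfloor$, we have
$\kappa(R)M^{1/3}=(1+o(1))\log(1/\delta)$. The assumptions of
Theorem~\ref{thm:main} therefore hold. Part (i) excludes this $N$ when
$R>R_d$, and part (ii) shows that it suffices when $R<\ell_d$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the quadratic cost, the geometric mean in the density formula limits the
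regularity that a barycenter inherits uniformly in its inputs. The resulting
Fourier exponent is $2/3$, while the Gaussian kernel has exponent $2$. In the
range of Theorem~\ref{thm:main}, no placement or weighting of the reference
atoms avoids this loss. The smallest weight enters through the length
$\lambda\sqrt\epsilon$. For equal weights, the leading term $N_*$ is thus
proportional to $p^d$.

The lower bound is a worst-case statement about a reference chosen before the
inputs. The hard inputs depend on $\epsilon$ and on the reference, and a
reference adapted to given inputs may do better. Their two atoms lie at a
distance of order $(\epsilon^2/h)^{1/3}$, which explains the condition
$h\gg\epsilon^2$. We make no claim for finer meshes.

Two constants remain undetermined. For the reconstructed density, our bounds
on the exponent differ by a factor of two even when $R_d=\ell_d$. For the
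value and the mean, the constant is located only between $\kappa(\ell_d)$ and
$\kappa(R_d)$ when these differ.

\end{document}
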